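\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\rd}{{\rm d}}
\newcommand{\ri}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sat}{\operatorname{sat}}

\title{The Exact Price of an Unknown Model in Sampled-Data Output Regulation of Smooth Age-Structured Chemostats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a bounded dilution rate can bring the output of an age-structured chemostat to its set point, when the output is sampled without noise with period $T$. We assume that the equilibrium dilution rate is known, that the net birth kernel is smooth and vanishes to order $r-1\ge 0$ at the maximal age $A$, and that the sensor weight is smooth and positive at $A$. If the model is known, then the best worst-case error at the sampling times is $((\Lambda+o(1))/t)^{rt/A}$, with an explicit constant $\Lambda$. If the birth modulus is only known to lie in a neighborhood of a nominal one, however small, then the optimal constant is exactly $2\Lambda$. Both results hold for every $T$, and $\Lambda$ is discontinuous at each rational value of $T/A$. The optimal controllers also globally exponentially stabilize the age profile.
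\end{abstract}

\section{Introduction}

An age-structured population in a chemostat is described by the McKendrick-von Foerster equation, with the dilution rate as a multiplicative input. Karafyllis, Malisoff, and Krstic \cite{KMK15} used the strong ergodic theorem \cite{I88} to show that a saturated logarithmic feedback globally exponentially stabilizes any equilibrium age profile. Their controller reads one scalar output at arbitrarily sparse sampling times, and it uses neither the birth modulus nor the mortality function. Later works provide control Lyapunov functionals and observers for the equilibrium dilution rate \cite{KK17}, yield tracking \cite{SKK18}, and compensation of actuator dynamics \cite{HKKD24}. See also \cite{KTK26} for stability under substrate dynamics, and \cite{KKBV26} for learning the equilibrium dilution rate from the vital rates. The convergence guarantees in \cite{HKKD24,KK17,KMK15,SKK18} are at best exponential.

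For the age profile, nothing better is possible, because its shape evolves independently of the input \cite{KK17}. This obstruction does not apply to the output. In fact, the feedback of \cite{KMK15} is a deadbeat law: it would put the output at its set point after finitely many samples if the shape were at rest. This leads to two questions. How close to deadbeat can any sampled-data controller come? How much is lost by not knowing the model?

In this paper, we answer both questions when the samples are exact, the equilibrium dilution rate is known, and the model is regular. Regularity means that the net birth kernel is smooth with a finite order of vanishing at the maximal age, and that the sensor weight is smooth and positive at that age; see \eqref{regular}. Theorem \ref{th1} gives a controller that does not know the vital rates or the sensor weight, retains the stability estimate of \cite{KMK15}, and makes the output error at the sampling times at most $((2\Lambda+o(1))/t)^{rt/A}$. It also shows that no controller can guarantee a smaller constant than $2\Lambda$, even for an arbitrarily small neighborhood of birth moduli. Theorem \ref{th2} shows that exact knowledge of the model reduces the optimal constant to $\Lambda$. We impose no arithmetic condition on the sampling period. Periods that are commensurate with the maximal age are strictly better than the nearby incommensurate ones, by a factor that we compute; see \eqref{rho}.

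Our proofs draw on several known ideas. Root asymptotics and modal expansions for renewal and delay equations are classical \cite{BC63,CM76}. Extremal polynomials on discrete sets are governed by the constrained equilibrium measures of Rakhmanov \cite{R96}, which also explain the superlinear convergence of conjugate gradients \cite{BK01}. We take from that theory the representation of the extremal measure as an average of equilibrium measures. Our predictor is a regularized form of Prony's method. Its analysis multiplies a fitted filter by an ideal one, as in \cite{JN09}, and its scale is selected in the spirit of \cite{L90}. We are not aware of earlier published lower bounds for the regulation problem studied here.

\subsection*{Definitions and Notation}
We write $PC^1$ for the continuous, piecewise continuously differentiable functions, $\mathcal K_\infty$ for the increasing homeomorphisms of $[0,\infty)$, and $[x]$ for the integer part of $x$. We set $\ln^+x=\max\{0,\ln x\}$, and $\Gamma$ is Euler's function. The sup norm on $[0,A]$ is $\|\cdot\|_\infty$, and the sup norm on a set $K\subseteq\mathbb C$ is $\|\cdot\|_K$. The projection of $\mathbb R$ onto $[D_{\min},D_{\max}]$ is denoted by $\sat$. For a polynomial $Q(z)=\sum q_iz^i$ and a vector $W=(W_0,W_1,\dots)$ with more than $\deg Q$ entries, we set $\langle Q,W\rangle=\sum q_iW_i$. The letter $C$ stands for positive constants that can change from line to line. They may depend on the model and on $T$, and also on the initial condition when one is fixed, unless we say otherwise.

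\section{Main Results for Controlled Age-Structured Model}

\subsection{Statement of Problem and Theorems}
As in \cite{KMK15}, the population density $f$ and the output $y$ obey
\begin{gather}
\frac{\partial f}{\partial t}(t,a)+\frac{\partial f}{\partial a}(t,a)=-\big(\mu(a)+D(t)\big)f(t,a),\qquad t>0,\ 0<a<A,\label{pde}\\
f(t,0)=\int_0^Ak(a)f(t,a)\rd a,\qquad y(t)=\int_0^Ap(a)f(t,a)\rd a.\label{bc}
\end{gather}
The mortality $\mu$, the birth modulus $k$, and the sensor weight $p$ are continuous and nonnegative. Initial conditions are taken from the set $\mathcal X$ of positive $PC^1$ functions $f_0$ on $[0,A]$ such that $f_0(0)=\int_0^Ak(a)f_0(a)\rd a$.

We fix constants $T>0$, $y^*>0$, and $0<D_{\min}<D^*<D_{\max}$ throughout. The target profile is $f^*(a)=M\exp(-D^*a-\int_0^a\mu(s)\rd s)$, where $M$ is such that $\int_0^Ap(a)f^*(a)\rd a=y^*$. The net birth kernel and the normalized sensor weight are
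\[
\tilde k=kf^*/M\qquad{\rm and}\qquad g=pf^*/y^*.
\]
We only consider models that satisfy the Lotka-Sharpe condition $\int_0^A\tilde k(a)\rd a=1$, so $\tilde k$ and $g$ are probability densities. Such a model is called \emph{regular of order $r$}, for an integer $r\ge1$, if there is a constant $c>0$ such that
\begin{equation}\label{regular}
\begin{gathered}
\tilde k\in C^{r+1}([0,A]),\qquad \tilde k(a)=\frac{c\,(A-a)^{r-1}}{(r-1)!}+O\big((A-a)^r\big),\\
g\in C^1([0,A]),\qquad g(A)>0.
\end{gathered}
\end{equation}
For instance, if $k$ and $\mu$ are smooth, $k(A)>0$, and $p\equiv1$, then the model is regular of order $1$.

A \emph{controller} is any sequence of maps that assign to $(y(0),y(T),\dots,y(nT))$ a value $D_n\in[D_{\min},D_{\max}]$, which is applied on $[nT,(n+1)T)$. We call it \emph{stabilizing} for a model if there exist $\sigma>0$ and $\kappa\in\mathcal K_\infty$ such that
\begin{equation}\label{stab}
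\|\ln(f(t,\cdot)/f^*)\|_\infty\le e^{-\sigma t}\kappa\big(\|\ln(f_0/f^*)\|_\infty\big)
\end{equation}
for all $f_0\in\mathcal X$ and $t\ge0$. The main theorem of \cite{KMK15} says that
\begin{equation}\label{kmk}
D_n=\sat\big(D^*+x_n/T\big),\qquad{\rm where}\quad x_n=\ln\big(y(nT)/y^*\big),
\end{equation}
is stabilizing. We measure the output error by the numbers $\Lambda_n\ge0$ that are defined by
\begin{equation}\label{index}
|x_n|=\big(\Lambda_n/t\big)^{rt/A},\qquad t=nT>0.
\end{equation}
Set $\rho=1$ if $T/A$ is irrational. If $T/A=\ell/q$ in lowest terms, then set
\begin{equation}\label{rho}
\rho=\frac{\Gamma(1+2/b)}{\Gamma(1+1/b)^2},\qquad{\rm where}\quad b={\rm lcm}(2,r\ell).
\end{equation}
In both cases, let
\begin{equation}\label{Lambda}
\Lambda=\frac{e\,TA\,c^{1/r}}{\pi\rho}.
\end{equation}
Our main result concerns controllers that do not know the model.

\begin{theorem}\label{th1}
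(a) For each $A>0$ and each integer $r\ge1$, there is one controller with the following properties for every regular model of order $r$ with maximal age $A$: it is stabilizing, and
\[
\limsup_{n\to\infty}\Lambda_n\le2\Lambda\qquad\text{for all } f_0\in\mathcal X.
\]
The same controller serves all pairs $(A,r)$ for which $T/A$ is irrational.

(b) Let any controller, any regular model of order $r$, and any $\eta>0$ be given. Then one can alter the birth modulus alone, changing $\tilde k$ by less than $\eta$ in $C^{r+1}$, so that the new model is regular with the same $D^*$, $r$, and $c$, and has an initial condition $f_0$ with $\|f_0/f^*-1\|_{C^1}<\eta$ for which
\[
\limsup_{n\to\infty}\Lambda_n\ge2\Lambda.
\]
\end{theorem}

The benchmark for a known model is as follows.

\begin{theorem}\label{th2}
Fix a regular model.

(a) There is a stabilizing controller such that $\limsup_{n\to\infty}\Lambda_n\le\Lambda$ for all $f_0\in\mathcal X$.

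(b) For every controller and every $\eta>0$, there is an $f_0\in\mathcal X$ with $\|f_0/f^*-1\|_{C^1}<\eta$ for which $\liminf_{n\to\infty}\Lambda_n\ge\Lambda$.
\end{theorem}

\subsection{Discussion on Theorems \ref{th1} and \ref{th2}}

When $T/A$ is irrational, the controller of Theorem \ref{th1} is built from the same five numbers $T$, $y^*$, $D^*$, $D_{\min}$, and $D_{\max}$ as \eqref{kmk}. In this case, $2\Lambda$ is the value of \eqref{Lambda} for the period $2T$. Thus, not knowing the model has the same effect on the optimal rate as discarding every second sample. The factor $2$ is suggested by Prony's count, in which each mode with an unknown frequency uses up two samples. Here, however, there are infinitely many modes, and the controller has no bound on their amplitudes and does not know how many of them can be resolved at a given time. The lower bound, in turn, needs a single nonnegative smooth kernel that defeats the controller infinitely often.

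The number \eqref{rho} is the mean of $(4\cos^2\phi)^{1/b}$ over $\phi\in[0,\pi]$. This mean is a strictly convex function of $1/b$, with value $1$ and derivative $0$ at zero. Hence $1<\rho\le4/\pi$, and $\rho\to1$ as $b\to\infty$. It follows that $\Lambda$ is continuous in $T$ exactly where $T/A$ is irrational. The reason for the gain is that commensurate sampling aligns the eigenvalues of the sampled system along finitely many rays, and a monic polynomial can be smaller on rays than on a disc.

The lower bounds only use the fact that the input before time $nT$ is determined by the earlier samples. They therefore also hold for unbounded inputs, and for arbitrary input waveforms between samples. The upper bounds are asymptotic, require exact measurements, and refer to the output at the sampling times. For the profile, and for the output between samples, we only assert \eqref{stab}.

\section{Background: Uncontrolled Age-Structured Models}

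We first collect the facts that we need from \cite[Sections 3--5]{KMK15}. The last assertion below is the strong ergodic theorem, applied to $f_0-f^*$.

\begin{lemma}\label{lm1}
Assume that $k$ is of class $PC^1$, and let $f_0\in\mathcal X$. Then the solution of \eqref{pde}-\eqref{bc} is $f(t,a)=f^*(a)e^{-U(t)}v(t-a)$, where $U(t)=\int_0^t(D(s)-D^*)\rd s$, and where $v$ is the unique continuous solution of
\begin{equation}\label{ide}
v(t)=\int_0^A\tilde k(a)v(t-a)\rd a,\qquad t\ge0,
\end{equation}
with $v(-a)=f_0(a)/f^*(a)$ for $a\in[0,A]$. All values of $v$ lie between the minimum and the maximum of $f_0/f^*$. Moreover, $v$ has a limit $v_\infty$, and
\[
|v(t)-v_\infty|\le Ce^{-\varepsilon t}\|f_0/f^*-1\|_\infty,\qquad t\ge-A,
\]
where $C$ and $\varepsilon>0$ do not depend on $f_0$.\hfill$\square$
\end{lemma}

Set $Y(t)=\int_0^Ag(a)v(t-a)\rd a$. We call $Y_n=Y(nT)$ the \emph{samples} of $v$. They do not depend on the input, and
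\begin{equation}\label{xY}
x_n=\ln Y_n-U(nT).
\end{equation}
Thus, a controller can compute $Y_0,\dots,Y_n$ at time $nT$. Conversely, induction on $n$ shows that $U(nT)$ is a function of $Y_0,\dots,Y_{n-1}$, and this function is determined by the controller and the fixed constants. Regulating the output therefore amounts to predicting the next sample.

From now on, the model is regular. We set
\[
\hat k(s)=\int_0^A\tilde k(a)e^{sa}\rd a,\qquad \hat g(s)=\int_0^Ag(a)e^{sa}\rd a,
\]
\[
\theta=\frac TA,\qquad \beta=r\theta,\qquad j_0=\frac{Ac^{1/r}}{2\pi}.
\]
A \emph{root} is a solution of $\hat k(s)=1$. Every root has $\re s\ge0$. For a root $s$, the function $e^{-st}$ solves \eqref{ide}, and its samples are $\hat g(s)e^{-snT}$. The next lemma is of a classical type \cite{BC63,CM76}. Since the error terms matter to us, we prove it in Appendix \ref{app1}.

\begin{lemma}\label{lm2}
There is an integer $J\ge1$ such that the roots consist of a finite set $\mathcal Z$ and of simple roots $s_j$ and $\bar s_j$ for $j\ge J$. With $z_j=e^{-s_jT}$, they have the following properties.

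(a) As $j\to\infty$,
\begin{equation}\label{roots}
\begin{split}
A\re s_j&=r\ln\frac{j+r/4}{j_0}+o(1/j),\\
A\im s_j&=2\pi\Big(j+\frac r4\Big)-\frac{r^2\ln j}{2\pi j}+O(1/j).
\end{split}
\end{equation}

(b) For all $j,l\ge J$, we have $\big||z_j|-|z_l|\big|\ge C^{-1}|j^{-\beta}-l^{-\beta}|$. Also, $|\hat g(s)|\ge C^{-1}$ whenever $|s-s_j|\le1$.

(c) For each $f_0\in\mathcal X$ and all $t\ge3A$,
\[
Y(t)=\sum_{s\in\mathcal Z}\pi_s(t)e^{-st}+\sum_{j\ge J}2\re\big(\gamma_je^{-s_jt}\big),\qquad |\gamma_je^{-s_jt}|\le Cj^{-2},
\]
where $\pi_s$ is a polynomial whose degree is less than the multiplicity of $s$.\hfill$\square$
\end{lemma}

Let $P_0$ be the real polynomial $\prod_{s\in\mathcal Z}(z-e^{-sT})$, with roots repeated according to multiplicity. If $Q$ is real and divisible by $P_0$, and if $\nu T\ge3A$, then part (c) gives
\begin{equation}\label{modal}
\big|\langle Q,(Y_\nu,Y_{\nu+1},\dots)\rangle\big|\le C\sup_{j\ge J}|Q(z_j)|,
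\end{equation}
with $C$ independent of $Q$ and $\nu$.

For comparison, consider the solution $v(t)=1+\epsilon\re(e^{-s_jt}/\hat g(s_j))$ with $j$ large and $\epsilon>0$ small. Under \eqref{kmk}, we have $x_{n+1}=\ln(Y_{n+1}/Y_n)$ for large $n$, so $\limsup|x_n|^{1/n}=|z_j|>0$. The controller \eqref{kmk} therefore has $\limsup\Lambda_n=\infty$ on this solution.

\section{Key Lemma}

If $\theta$ is irrational, let $K$ be the closed unit disc. If $\theta=\ell/q$, let $m=b/\beta$, which equals $q$ or $2q$, and let $K$ be the star
\[
K=\big\{\zeta\in\mathbb C:(-1)^{b/2}\zeta^m\in[0,4]\big\}.
\]
For real $N>0$, set
\begin{equation}\label{RE}
R_N=\Big(\frac{2j_0}{\rho N}\Big)^\beta\qquad{\rm and}\qquad E_N=(e^\beta R_N)^N=\Big(\frac{\Lambda}{NT}\Big)^{\beta N}.
\end{equation}
The following lemma, which we prove in Appendix \ref{app2}, supplies the constants in both theorems.

\begin{lemma}\label{key}
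(a) There are numbers $d_N=N+o(N)$ and $\epsilon_N=o(1)$, with $\epsilon_N=0$ if $\theta$ is irrational, such that the following holds. For all large real $N$ and all integers $d\ge d_N$, there is a real monic polynomial $P$ of degree $d$ that is divisible by $P_0$ and satisfies
\begin{equation}\label{upper}
\|P\|_{R_NK}\le R_N^d\,e^{\beta N+o(N)},\qquad
\sup_{j\ge J}|(PQ)(z_j)|\le e^{\epsilon_N\deg(PQ)}\|PQ\|_{R_NK}
\end{equation}
for all polynomials $Q\neq0$. The term $o(N)$ does not depend on $d$.

(b) For each large even $N$, there is a set $I_N$ of $N/2$ integers in $[\sqrt N,N^2]$ such that $S_N=\{z_j,\bar z_j:j\in I_N\}$ consists of $N$ distinct points. Moreover, uniformly over $z\in S_N$,
\begin{equation}\label{lower}
\min_{z'\in S_N\setminus\{z\}}|z-z'|\ge\frac{|z|}{Cj},\qquad
\prod_{z'\in S_N\setminus\{z\}}|z-z'|\ge E_Ne^{-o(N)},
\end{equation}
where $j$ is the index of $z$.\hfill$\square$
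\end{lemma}

\section{Proof of Theorem \ref{th1}}

\subsection{The Controller}

A \emph{predictor} is a rule that computes a real number $Y_n^{\rm p}$ from $Y_0,\dots,Y_{n-1}$. We turn a predictor into a controller as follows. Set $\bar u_0=0$ and
\[
u_n=\ln(Y_{n+1}/Y_n)\quad(n\ge0),\qquad \bar u_n=n\max_{n-\sqrt n\le i<n}|u_i|\quad(n\ge1).
\]
Let $u_n^{\rm p}$ be the projection of $\ln(Y_{n+1}^{\rm p}/Y_n)$ onto $[-\bar u_n,\bar u_n]$, with $u_n^{\rm p}=0$ if $Y_{n+1}^{\rm p}\le0$. This number is available at time $nT$, and we apply
\begin{equation}\label{law}
D_n=\sat\big(D^*+(x_n+u_n^{\rm p})/T\big).
\end{equation}

\begin{claim}\label{cl1}
For every predictor, the controller \eqref{law} satisfies \eqref{stab} with any $\sigma\in(0,\varepsilon)$. If $Y_n^{\rm p}-Y_n\to0$ along a solution, then $|x_n|\le C|Y_n^{\rm p}-Y_n|$ for all large $n$.\hfill$\square$
\end{claim}

Claim \ref{cl1} is proved in Appendix \ref{app3}. We next define our predictor. For integers $d\ge3$ and for $R>0$, set
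\[
B_d(R)=R^{\,d-d/\ln d},\qquad
\bar R_d=\begin{cases}1/\ln d,&\theta\ \text{irrational},\\ d^{-\beta/2},&\theta\ \text{rational}.\end{cases}
\]
We say that a real vector $W=(W_0,\dots,W_{2d})$ \emph{passes the test at scale $R$} if there is a real monic polynomial $P$ of degree $d$ such that
\begin{equation}\label{test}
\|P\|_{RK}\le B_d(R)\qquad{\rm and}\qquad|\langle PQ,W\rangle|\le B_d(R)\|Q\|_{RK}
\end{equation}
for all real polynomials $Q$ of degree at most $d$.

Given $n$, let $d=[(n-\sqrt n)/2]$ and $\nu=n-2d$. For each real $\xi$, test the vector $(Y_\nu,\dots,Y_{n-1},\xi)$ at the scales $\bar R_de^{-i/d}$ for $i=0,1,\dots,d^2$, in this order, and stop at the first failure. Let $Y_n^{\rm p}$ be a value of $\xi$ for which the number of tests passed is largest, with ties broken by any fixed rule. If $d<3$, let $Y_n^{\rm p}=Y_{n-1}$.

The model enters this definition only through $K$ and $\bar R_d$. These depend only on $A$, $r$, and $T$, and they are the same for all irrational $\theta$.

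\begin{claim}\label{cl2}
Fix a regular model, $f_0\in\mathcal X$, and $\vartheta\in(0,1)$. For all large $n$, the vector $(Y_\nu,\dots,Y_n)$ passes the test at every scale $R\in[R_{\vartheta d},\bar R_d]$.\hfill$\square$
\end{claim}

Claim \ref{cl2} is proved in Appendix \ref{app4}. For large $n$, one of the tested scales $R$ lies in $[R_{\vartheta d},e^{1/d}R_{\vartheta d}]$. The true vector $W=(Y_\nu,\dots,Y_n)$ passes all tests down to this scale. By the choice of $Y_n^{\rm p}$, so does $W'=(Y_\nu,\dots,Y_{n-1},Y_n^{\rm p})$. Let $P$ and $\tilde P$ be polynomials that satisfy \eqref{test} at scale $R$ for $W$ and $W'$, respectively. Their product is monic of degree $2d$, and the two vectors differ only in their last entry. Therefore,
\[
|Y_n-Y_n^{\rm p}|=|\langle P\tilde P,W\rangle-\langle P\tilde P,W'\rangle|\le2B_d(R)^2.
\]
Since $R^{-1/\ln d}\to e^\beta$ and $2d=n-O(\sqrt n)$, the definitions \eqref{RE} give
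\[
B_d(R)^2=(e^\beta R_{\vartheta d})^{2d}e^{o(n)}=\Big(\frac{2\Lambda}{\vartheta nT}\Big)^{\beta n}e^{o(n)}.
\]
Now $\Lambda_n=nT|x_n|^{1/(\beta n)}$, so Claim \ref{cl1} yields $\limsup\Lambda_n\le2\Lambda/\vartheta$. The controller does not depend on $\vartheta$, and letting $\vartheta\to1$ proves part (a).

\subsection{The Lower Bound}\label{lb}

We may assume that $\tilde k>0$ on $[0,A)$. Indeed, $c(A-a)^{r-1}e^{\alpha(A-a)}/(r-1)!$ is a probability density for a suitable real $\alpha$. Mixing a small amount of it into $\tilde k$ preserves $r$ and $c$, and we then work with $\eta/2$.

Set $s_j^\sharp=s_j+j^{-2r-3}$. The next claim, which we prove in Appendix \ref{app5}, lets us move any collection of high roots while keeping the others fixed.

\begin{claim}\label{cl3}
If $J_1$ is large enough, then for each set $I$ of integers in $[J_1,\infty)$, there is a probability density $\tilde k_I$ that satisfies \eqref{regular} with the same $r$ and $c$, and for which $\|\tilde k_I-\tilde k\|_{C^{r+1}}<\eta$. Its roots include $s_j^\sharp$ for all $j\in I$, and $s_j$ for all $j\ge J$ outside $I$.\hfill$\square$
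\end{claim}

The models with birth moduli $M\tilde k_I/f^*$ all share the same $f^*$, $g$, and $\Lambda$.

If $s$ is $s_j$, $s_j^\sharp$, or one of their conjugates, and $z=e^{-sT}$, then we write $\varphi_z(t)=e^{-st}/\hat g(s)$. The samples of $\varphi_z$ are $z^n$. With $\|h\|_*=\sup_{t\ge-A}(|h(t)|+|h'(t)|)$, Lemma \ref{lm2} gives
\begin{equation}\label{phi}
\|\varphi_z\|_*\le Cj^{r+1}.
\end{equation}
For a finite set $S\subseteq\mathbb C$ and $z\in S$, let $a_z=\prod_{z'\in S\setminus\{z\}}(z-z')^{-1}$. Lagrange interpolation gives
\begin{equation}\label{lag}
\sum_{z\in S}a_zz^i=\begin{cases}0,&0\le i<|S|-1,\\1,&i=|S|-1.\end{cases}
\end{equation}

Let $N$ be large and even. For $z\in S_N$ with index $j$, let $z^\sharp=z\exp(-Tj^{-2r-3})$, and let $S_N^\sharp$ be the set of these points. Then
\[
N^{-C}\le|z-z^\sharp|\le Tj^{-2r-3}|z|.
\]
By the first inequality in \eqref{lower} and the bound $j\ge\sqrt N$, this displacement is $o(1)$ times the distance from $z$ to the rest of $S_N$. Hence, for distinct $z_{(1)},z_{(2)}\in S_N$, the four distances between $\{z_{(1)},z_{(1)}^\sharp\}$ and $\{z_{(2)},z_{(2)}^\sharp\}$ all equal $(1+o(1))|z_{(1)}-z_{(2)}|$, uniformly. It follows that $S=S_N\cup S_N^\sharp$ has $2N$ points, and that its weights satisfy $|a_z|\le E_N^{-2}e^{o(N)}$.

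Using these weights, define the real functions
\[
h_N^0=\sum_{z\in S_N}a_z\varphi_z\qquad{\rm and}\qquad h_N^1=-\sum_{z\in S_N^\sharp}a_z\varphi_z.
\]
By \eqref{lag}, their samples agree for $n<2N-1$ and differ by $1$ for $n=2N-1$. By \eqref{phi},
\[
H_N:=\max\{\|h_N^0\|_*,\|h_N^1\|_*\}\le E_N^{-2}e^{o(N)}.
\]

Choose even integers $N_l$ with $N_1\ge J_1^2$ large and $N_{l+1}>N_l^4$. The sets $I_{N_l}$ are then disjoint. For any bits $\chi_l\in\{0,1\}$, set
\[
v=1+\sum_{l\ge1}\frac{h_{N_l}^{\chi_l}}{N_lH_{N_l}}\qquad{\rm and}\qquad I=\bigcup_{\chi_l=1}I_{N_l}.
\]
The series converges in $\|\cdot\|_*$, and $\|v-1\|_*<\min\{\eta,1\}/2$ if $N_1$ is large. Every term solves \eqref{ide} for the kernel $\tilde k_I$. Hence $f_0(a)=f^*(a)v(-a)$ is an admissible initial condition for that model, and $v$ is its solution.

We now choose the bits in turn. Let $n=2N_l-1$. The samples $Y_0,\dots,Y_{n-1}$ depend only on $\chi_1,\dots,\chi_{l-1}$, and so does $U(nT)$. The sample $Y_n\in[1/2,3/2]$ does not depend on the bits after $\chi_l$, and it changes by $1/(N_lH_{N_l})$ when $\chi_l$ is flipped. By \eqref{xY}, one of the two values of $\chi_l$ gives
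\[
|x_n|\ge\frac1{3N_lH_{N_l}}\ge E_{N_l}^2e^{-o(N_l)}\ge\Big(\frac{2\Lambda}{nT}\Big)^{\beta n}e^{-o(n)}.
\]
With these choices, $\limsup\Lambda_n\ge2\Lambda$. This proves Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}

For part (a), fix an integer $\nu\ge3A/T$ and let $d=n-\nu$. Since $d_N=N+o(N)$, we can choose $N=n+o(n)$ such that $d_N\le d$. For large $n$, take $P$ from Lemma \ref{key}(a) and set
\[
Y_n^{\rm p}=Y_n-\langle P,(Y_\nu,\dots,Y_n)\rangle.
\]
The term $Y_n$ cancels because $P$ is monic, so this is a predictor. For the remaining $n$, let $Y_n^{\rm p}=Y_{n-1}$. By \eqref{modal} and \eqref{upper},
\[
|Y_n-Y_n^{\rm p}|\le Ce^{\epsilon_Nd}R_N^de^{\beta N+o(N)}=E_ne^{o(n)}.
\]
Part (a) now follows from Claim \ref{cl1}.

For part (b), let $n$ be large, and let $N$ be the even member of $\{n+1,n+2\}$. Using the weights $a_z$ of the set $S_N$, define the real function
\[
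h_n=\sum_{z\in S_N}a_zz^{N-n-1}\varphi_z.
\]
It solves \eqref{ide}. By \eqref{lag}, its samples with index less than $n$ vanish, and its sample with index $n$ is $1$. By \eqref{lower} and \eqref{phi}, we have $\|h_n\|_*\le E_n^{-1}e^{o(n)}$. Let
\[
v=1+\sum_{n\ge n_1}\pm\frac{h_n}{n^2\|h_n\|_*},\qquad f_0(a)=f^*(a)v(-a),
\]
where $n_1$ is so large that $\|v-1\|_*<\min\{\eta,1\}/2$ for all signs. The number $U(nT)$ depends only on the signs with index less than $n$, while $Y_n$ depends only on those with index at most $n$. By \eqref{xY}, we can choose the signs in turn so that
\[
|x_n|\ge\frac{2}{3n^2\|h_n\|_*}\ge E_ne^{-o(n)}\qquad\text{for all }n\ge n_1.
\]
This proves Theorem \ref{th2}.

\section{Illustration}

We evaluate our constants for the values $A=2$, $\mu\equiv0.1$, $D^*=1$, $p\equiv1$, and $T=0.4$ from the simulations in \cite{KMK15}. The tent-shaped birth modulus used there does not satisfy \eqref{regular}, so we take a constant birth modulus. The Lotka-Sharpe condition gives $k\equiv1.1/(1-e^{-2.2})$. Hence $r=1$ and $c=1.1/(e^{2.2}-1)\approx0.1371$.

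Here $T/A=1/5$, so $b=2$, the star $K$ has ten arms, and $\rho$ takes its largest possible value $4/\pi$. The exponent in \eqref{index} is $t/2$, and the optimal constants are approximately as follows.
\begin{center}
\begin{tabular}{l|cc}
&known model&unknown model\\ \hline
$T=0.4$&$0.0745$&$0.1490$\\
irrational $T\to0.4$&$0.0949$&$0.1898$
\end{tabular}
\end{center}
In particular, sampling with period $0.4$ gives a better asymptotic rate than sampling with any shorter irrational period above $\pi/10$.

\section{Conclusions}

For regular age-structured chemostats with exact samples and a known equilibrium dilution rate, we found the optimal rate of output regulation at the sampling times, for every sampling period. The exponential output estimate of \cite{KMK15} can be improved to a factorial one, while keeping the input constraints and the global stability estimate. Uncertainty in the birth modulus doubles the optimal constant, and commensurate sampling divides it by the factor \eqref{rho}.

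Two questions remain open. First, our controller for rational $T/A$ uses $A$ and $r$, and we do not know whether this information is needed. Second, our lower bounds rely on the separation of the sampled eigenvalues in Lemma \ref{lm2}(b). It would be interesting to find the optimal rate for kernels that are only of class $PC^1$, where our proof of this separation does not apply.

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}
\setcounter{section}{0}

\section*{Appendices}

\section{Proof of Lemma \ref{lm2}}\label{app1}

Set $\Phi(s)=ce^{As}s^{-r}$. Integrating by parts $r+1$ times gives
\begin{equation}\label{parts}
\hat k(s)=\Phi(s)\left(1+\frac{c_1}s+O\Big(\frac1{|s|(2+\re s)}\Big)\right)-\frac{\tilde k(0)}s+O(|s|^{-2})
\end{equation}
for $\re s\ge-1$ and $|s|\ge1$, where $c_1$ is real. At a large root, we get $\Phi(s)=1+O(1/|s|)$, so $A\re s=r\ln|s|+O(1)$ tends to infinity. Using \eqref{parts} again gives $\Phi(s)=1+c_2/s+o(1/|s|)$ with $c_2$ real. Hence each large root in the upper half-plane satisfies
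\begin{equation}\label{logeq}
As=r\ln|s|+\ri r\arg s-\ln c+2\pi\ri j+c_2/s+o(1/j)
\end{equation}
for a large integer $j$. It therefore lies within $o(1)$ of
\[
s_j^0=A^{-1}\big(r\ln(j/j_0)+2\pi\ri(j+r/4)\big).
\]
Conversely, \eqref{parts} shows that $\hat k(s_j^0+\zeta)\to e^{A\zeta}$ locally uniformly in $\zeta$. By Hurwitz's theorem, there is exactly one root $s_j$ near $s_j^0$ for large $j$. It is simple, and $\hat k'(s_j)\to A$. This first approximation gives
\[
\arg s_j=\frac\pi2-\frac{r\ln j}{2\pi j}+O(1/j),\quad A|s_j|=2\pi\Big(j+\frac r4\Big)+o(1),\quad \re\frac1{s_j}=o(1/j).
\]
Substituting into \eqref{logeq} proves (a).

By (a), we have $\ln|z_j/z_{j+1}|=(\beta+o(1))/j$. Thus $|z_j|-|z_{j+1}|\ge C^{-1}j^{-\beta-1}$ for large $j$, and summing gives the first part of (b). The second part holds because $\hat g(s)=(g(A)+o(1))e^{As}/s$ as $\re s\to\infty$, while $|e^{As_j}|\ge C^{-1}j^r$.

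For (c), let $h(t)=\int_t^A\tilde k(a)v(t-a)\rd a$ on $[0,A]$, and let $\hat h(s)=\int_0^Ah(t)e^{st}\rd t$. Equation \eqref{ide} gives $\int_0^\infty v(t)e^{st}\rd t=\hat h(s)/(1-\hat k(s))$ for $\re s<0$. Therefore,
\[
Y(t)=\frac1{2\pi\ri}\int_{-1-\ri\infty}^{-1+\ri\infty}\frac{\hat g(s)\hat h(s)}{1-\hat k(s)}e^{-st}\rd s,\qquad t\ge A.
\]
The integral converges absolutely, since $\hat g$ and $\hat h$ are square integrable on the line. Also, $|\hat g(s)\hat h(s)|\le Ce^{2A\re s}/|s|$ for $\re s\ge-1$.

Consider the half-lines $A\im s=\pm(2\pi(j+r/4)+\pi)$, $\re s\ge-1$, for large $j$. We have $|1-\hat k|\ge1/2$ on them. This is clear from \eqref{parts} where $|\Phi|\ge2$. Where $|\Phi|\le2$, we have $\re s=O(\ln j)$, so $\arg\Phi=\pi+o(1)$ modulo $2\pi$, and the bound follows again. For $t\ge3A$, the integrals over these half-lines are thus $O(1/j)$. The integral over a vertical segment joining them tends to zero as the segment moves to the right.

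The residue theorem now gives the expansion, with $\gamma_j=\hat g(s_j)\hat h(s_j)/\hat k'(s_j)$. Finally, $|\gamma_je^{-s_jt}|\le Cj^{-1}e^{-A\re s_j}\le Cj^{-2}$ for $t\ge3A$. This proves the lemma.

\section{Proof of Lemma \ref{key}}\label{app2}

\emph{Step 1: The limit measure.} The set $K$ has logarithmic capacity $1$. Let $\xi$ be a random point distributed according to its equilibrium measure. For the disc, $\xi$ is uniform on the unit circle. For the star, $\xi$ lies on a uniformly chosen arm, and independently $|\xi|^m=4\cos^2\phi$ with $\phi$ uniform on $[0,\pi]$. In both cases, $\mathbb E|\xi|^{1/\beta}=\rho$.

The Green function $G(\zeta)=\mathbb E\ln|\zeta-\xi|$ is continuous and nonnegative on $\mathbb C$, and it vanishes on $K$. The Bernstein-Walsh inequality \cite[Theorem 5.5.7]{R95} states that
\begin{equation}\label{BW}
|Q(z)|\le e^{G(z/R)\deg Q}\|Q\|_{RK}
\end{equation}
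for all polynomials $Q\ne0$, all $z\in\mathbb C$, and all $R>0$.

Let $\tau$ be uniform on $(0,1)$ and independent of $\xi$, and let $\lambda$ be the law of $\tau^{-\beta}\xi$. Its potential is
\[
V(\zeta)=\int\ln|\zeta-\zeta'|\,\rd\lambda(\zeta')=\beta+\mathbb E\,G(\tau^\beta\zeta).
\]
Since $K$ is star-shaped about $0$, we have
\begin{equation}\label{pot}
V=\beta\ \text{ on }K\qquad{\rm and}\qquad V\ge\beta\ \text{ on }\mathbb C.
\end{equation}
The variable $\tau|\xi|^{-1/\beta}$ has the density $\rho w$ on $(0,\infty)$, where
\[
w(x)=\rho^{-1}\,\mathbb E\big(|\xi|^{1/\beta}\,\mathbf 1_{\{x|\xi|^{1/\beta}\le1\}}\big).
\]
The function $w$ is nonincreasing with values in $[0,1]$, and $w(x)=1$ whenever $x^{-\beta}\ge\max_K|\zeta|$. Moreover,
\begin{equation}\label{tail}
\int_X^\infty w(x)\rd x\le C/X\qquad\text{for all }X\ge1.
\end{equation}
For the disc, this holds because $w=\mathbf 1_{(0,1]}$. For the star, it holds because $\mathbb P(|\xi|^m<X^{-b})\le CX^{-b/2}$ and $b\ge2$.

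\emph{Step 2: Selection of roots.} Set $X_j=2j/(\rho N)$. By \eqref{roots},
\begin{equation}\label{scaled}
z_j/R_N=(1+o(1))X_j^{-\beta}e^{-2\pi\ri\theta(j+r/4)}\qquad\text{as }j\to\infty,
\end{equation}
uniformly in $N$. Put $q=1$ if $\theta$ is irrational. We select the block of indices $\{(l-1)q+1,\dots,lq\}$ whenever
\[
\Big[\sum_{i=1}^lw(X_{iq})\Big]>\Big[\sum_{i=1}^{l-1}w(X_{iq})\Big].
\]
Since $w$ is monotone, the number of selected indices with $X_j$ in an interval $\mathcal I$ is $\frac{\rho N}2\int_{\mathcal I}w+O(1)$, uniformly in $\mathcal I$. Let $I_N^0$ be the set of selected indices in $[J,N^2]$. Then $|I_N^0|=N/2+O(1)$.

If $\theta$ is irrational, then $I_N^0=\{j:J\le j\le N/2\}$, and the directions in \eqref{scaled} are equidistributed by Weyl's theorem. If $\theta=\ell/q$, then the directions in one block are the $q$-th roots of $(-\ri)^{r\ell}$. Together with their conjugates, they cover each arm of $K$ twice if $r\ell$ is even, and once if $r\ell$ is odd. In both cases,
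\begin{equation}\label{weak}
\lambda_N:=\frac1N\sum_{j\in I_N^0}\big(\delta_{z_j/R_N}+\delta_{\bar z_j/R_N}\big)\to\lambda\qquad\text{weakly},
\end{equation}
where $\delta_\zeta$ is the unit mass at $\zeta$. This remains true if $o(N)$ indices are added or removed, and we keep the notation $\lambda_N$ after doing so.

For $\delta\in(0,1/8)$, set $L_\delta(\zeta)=\ln\min\{\max\{|\zeta|,\delta\},1/\delta\}$, so that
\begin{equation}\label{trunc}
\ln|\zeta|=L_\delta(\zeta)+\ln^+(\delta|\zeta|)-\ln^+(\delta/|\zeta|).
\end{equation}
The translates of $L_\delta$ are uniformly bounded and uniformly Lipschitz. Hence \eqref{weak} implies that $L_\delta*\lambda_N\to L_\delta*\lambda$ uniformly on $\mathbb C$, for each fixed $\delta$.

\emph{Step 3: Proof of (a).} If $\theta$ is irrational, add to $I_N^0$ the $o(N)$ remaining indices $j\ge J$ with $|z_j|>R_N$. Let
\[
P_N(z)=P_0(z)\prod_{j\in I_N^0}(z-z_j)(z-\bar z_j),
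\]
let $d_N=\deg P_N$, and let $\epsilon_N$ be the supremum of $G(z_j/R_N)$ over all $j\ge J$ outside $I_N^0$. For the disc, $\epsilon_N=0$. For the star, these indices satisfy $X_j^{-\beta}\le\max_K|\zeta|+o(1)$. By \eqref{scaled}, the points $z_j/R_N$ are then within $o(1)$ of $K$, so $\epsilon_N\to0$.

Let $\zeta\in K$, so that $|\zeta|\le4$. Since $|z_j|/R_N\le C(N/j)^\beta$, we have
\[
\int\ln^+(\delta|\zeta-\zeta'|)\,\rd\lambda_N(\zeta')\le2\int_0^\infty\ln^+\big(\tfrac12+C\delta x^{-\beta}\big)\rd x\le C\delta^{1/\beta}.
\]
Also, $L_\delta*\lambda(\zeta)\le\int\ln\max\{|\zeta-\zeta'|,\delta\}\rd\lambda(\zeta')$. By \eqref{pot} and Dini's theorem, the right side decreases to $\beta$ uniformly on $K$ as $\delta\to0$. The factor $P_0$ contributes at most $O(\ln N)$ to $\ln(R_N^{-d_N}|P_N(R_N\zeta)|)$. Using \eqref{trunc}, and letting first $N\to\infty$ and then $\delta\to0$, we obtain
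\[
\|P_N\|_{R_NK}\le R_N^{d_N}e^{\beta N+o(N)}.
\]

For each $i\ge0$, there is a real monic polynomial $F_i$ of degree $i$ with $\|F_i\|_K\le8$. For the disc, take $\zeta^i$. For the star, evaluate the monic Chebyshev polynomial of degree $[i/m]$ for $[0,4]$ at $(-1)^{b/2}\zeta^m$, and multiply by $\pm\zeta^{i-m[i/m]}$. Then
\[
P(z)=P_N(z)R_N^{d-d_N}F_{d-d_N}(z/R_N)
\]
satisfies the first inequality in \eqref{upper}. The second follows from \eqref{BW}, because $P(z_j)=0$ for $j\in I_N^0$.

\emph{Step 4: Proof of (b).} Call $j$ \emph{good} if $|\im z_j|\ge|z_j|/j$. If $\theta$ is irrational, then the good indices have density one, by equidistribution. If $\theta$ is rational, then all large indices are good. Indeed, $2\pi\theta(j+r/4)$ takes finitely many values modulo $\pi$, and the term of order $(\ln j)/j$ in \eqref{roots} dominates the error $O(1/j)$.

Remove from $I_N^0$ the $o(N)$ indices that are not good or are less than $\sqrt N$. Then remove further indices, or add good indices from $[\sqrt N,N]$, until exactly $N/2$ remain. This changes $o(N)$ indices in total and defines $I_N$. Goodness and Lemma \ref{lm2}(b) show that the $N$ points are distinct, and they give the first inequality in \eqref{lower}. In particular, all distances in $S_N$ are at least $N^{-C}$.

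Fix $z\in S_N$ with index $j$. For $0<u\le1$, let $\mathcal N(u)$ be the number of points $z'\in S_N\setminus\{z\}$ with $|z-z'|\le uR_N$. By Lemma \ref{lm2}(b), the index $l$ of such a point satisfies $|X_l^{-\beta}-X_j^{-\beta}|\le Cu$. For any $X\ge1$, at most $C(1+NuX^{\beta+1})$ of these points therefore have $X_l\le X$. At most $C(1+N/X)$ have $X_l>X$, by \eqref{tail} and because the added indices satisfy $X_l\le2$. Choosing $X=u^{-1/(\beta+2)}$ gives $\mathcal N(u)\le C(1+Nu^{1/(\beta+2)})$. Since $\mathcal N(u)=0$ for $u<N^{-C}$, we get
\[
\sum_{z'\ne z}\ln^+\frac{\delta R_N}{|z-z'|}=\int_0^\delta\mathcal N(u)\frac{\rd u}u\le C\ln N+CN\delta^{1/(\beta+2)}.
\]
By \eqref{trunc}, it follows that for fixed $\delta$, uniformly in $z$,
\begin{equation}\label{lowsum}
\frac1N\sum_{z'\ne z}\ln\frac{|z-z'|}{R_N}\ge\inf_{\mathbb C}(L_\delta*\lambda)-C\delta^{1/(\beta+2)}-o(1).
\end{equation}

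It remains to bound the infimum. If $|\zeta|\le1/(2\delta)$, then \eqref{pot} and \eqref{trunc} give
\[
L_\delta*\lambda(\zeta)\ge\beta-\int\ln^+\big(\tfrac12+\delta|\zeta'|\big)\rd\lambda(\zeta'),
\]
and the integral tends to zero with $\delta$. If $|\zeta|>1/(2\delta)$ and $\delta$ is small, then the disc $|\zeta'|\le1/(4\delta)$ has $\lambda$-measure at least $2/3$, so
\[
L_\delta*\lambda(\zeta)\ge\tfrac23\ln\big(1/(4\delta)\big)+\tfrac13\ln\delta\ge\beta.
\]
Thus the left side of \eqref{lowsum} is at least $\beta-o(1)$ as $N\to\infty$. The product in \eqref{lower} is then at least $R_N^{N-1}e^{\beta N-o(N)}\ge E_Ne^{-o(N)}$. This proves the lemma.

\section{Proof of Claim \ref{cl1}}\label{app3}

We first prove \eqref{stab}, with constants that do not depend on $f_0$. Let $\omega=\exp(2\|\ln(f_0/f^*)\|_\infty)-1$. Lemma \ref{lm1} gives
\begin{equation}\label{logv}
|\ln(v(t-a)/v_\infty)|+|\ln(Y(t)/v_\infty)|\le C\omega e^{-\varepsilon t}
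\end{equation}
for $t\ge0$ and $a\in[0,A]$. Fix $\sigma\in(0,\varepsilon)$. Since $|u_n^{\rm p}|\le\bar u_n$, the numbers $\Omega_n=|u_n|+2|u_n^{\rm p}|$ satisfy $\Omega_n\le C\omega e^{-\sigma nT}$. Also, $|x_0|\le\omega$. We can therefore choose $B=C\omega$ such that
\[
|x_0|+\sum_{i\ge0}\Omega_i\le B\qquad{\rm and}\qquad\sum_{i\ge l}\Omega_i\le Be^{-\sigma lT}\quad\text{for all }l\ge0.
\]
By \eqref{xY},
\begin{equation}\label{rec}
x_{n+1}=\big(x_n+u_n^{\rm p}-T(D_n-D^*)\big)+u_n-u_n^{\rm p}.
\end{equation}
With $\delta_0=T\min\{D_{\max}-D^*,D^*-D_{\min}\}$, the law \eqref{law} thus gives
\[
|x_{n+1}|\le\max\{|x_n|-\delta_0,0\}+\Omega_n.
\]
Given $n\ge1$, let $l$ be the last index below $n$ with $|x_l|\le\delta_0$, or let $l=0$ if there is none. Iterating from $l$ gives
\[
0\le|x_n|\le Be^{-\sigma lT}-(n-l-1)\delta_0.
\]
Hence $l\ge n-1-B/\delta_0$, and so $|x_n|\le Be^{\sigma T(1+B/\delta_0)}e^{-\sigma nT}$. For $t\in[nT,(n+1)T)$, we have
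\[
\ln\frac{f(t,a)}{f^*(a)}=x_n-(t-nT)(D_n-D^*)+\ln\frac{v(t-a)}{Y_n}.
\]
Since $T|D_n-D^*|\le|x_n|+|u_n^{\rm p}|$, the preceding bounds and \eqref{logv} prove \eqref{stab}.

Now fix $f_0$. We show that $|u_n|\le\bar u_n$ for large $n$. Let $\Delta_n=Y_{n+1}-Y_n$, and note that $C^{-1}|\Delta_n|\le|u_n|\le C|\Delta_n|$. Expand $\Delta_n$ using Lemma \ref{lm2}(c), and group the terms that have the same base $e^{-sT}$. If all groups vanish, then $\Delta_n=0$ for large $n$, and there is nothing to prove. Otherwise, since $z_j\to0$, we can write $\Delta_n=\Sigma_n+O(\varrho_1^n)$, where $\Sigma$ is a nonzero exponential polynomial whose bases have a common modulus $\varrho>\varrho_1$.

Let $l$ be the order of the minimal linear recurrence of $\Sigma$. The vectors $(\Sigma_{n-l},\dots,\Sigma_{n-1})$ form a nonzero orbit of a matrix whose eigenvalues all have modulus $\varrho$. Their norms are therefore at least $C^{-1}n^{-l}\varrho^n$, and also at least $C^{-1}|\Sigma_n|$. Hence $|\Delta_n|\le C\max_{n-l\le i<n}|\Delta_i|$ for large $n$, which gives $|u_n|\le\bar u_n$ for large $n$.

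Finally, $x_n$ and $u_n^{\rm p}$ tend to zero, so the saturation is eventually inactive, and \eqref{rec} becomes $x_{n+1}=u_n-u_n^{\rm p}$. If $Y_n^{\rm p}-Y_n\to0$, then $Y_n^{\rm p}\to v_\infty>0$. Projecting onto an interval that contains $u_n$ cannot increase the distance to $u_n$. Therefore, for large $n$,
\[
|x_{n+1}|\le|\ln(Y_{n+1}^{\rm p}/Y_{n+1})|\le C|Y_{n+1}^{\rm p}-Y_{n+1}|.
\]
This proves the claim.

\section{Proof of Claim \ref{cl2}}\label{app4}

Write $R=R_N$, so that $N\le\vartheta d$. Since $\bar R_d\to0$, we have $N\to\infty$ as $n\to\infty$, uniformly over the scales in question. For large $n$, we thus have $d_N\le d$ and $\nu T\ge3A$.

Take $P$ from Lemma \ref{key}(a), and let $W=(Y_\nu,\dots,Y_n)$. By \eqref{modal} and \eqref{upper}, every real $Q$ of degree at most $d$ satisfies
\[
|\langle PQ,W\rangle|\le R^d\exp\big(\beta N+o(N)+2d\epsilon_N\big)\|Q\|_{RK}.
\]
Both inequalities in \eqref{test} therefore hold if
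\begin{equation}\label{need}
\beta N+o(N)+2d\epsilon_N\le\frac d{\ln d}\ln\frac1{R_N}=(\beta+o(1))\frac{d\ln N}{\ln d}.
\end{equation}
The function $x/\ln x$ is increasing for $x\ge e$, so $N\le(\vartheta+o(1))\,d\ln N/\ln d$. If $\theta$ is irrational, then $\epsilon_N=0$. If $\theta$ is rational, then $R\le d^{-\beta/2}$ gives $\ln N/\ln d\ge1/2-o(1)$, so $2d\epsilon_N=o(d\ln N/\ln d)$. Since $\vartheta<1$, inequality \eqref{need} holds for large $n$ in both cases. This proves the claim.

\section{Proof of Claim \ref{cl3}}\label{app5}

Write $s_{-j}=\bar s_j$, $s_{-j}^\sharp=\overline{s_j^\sharp}$, and $I_\pm=I\cup(-I)$. For $j\in I_\pm$, set
\[
\psi_j(a)=\int_a^A\tilde k(u)e^{s_j(u-a)}\rd u,\qquad
\alpha_j=(s_j-s_j^\sharp)\prod_{l\in I_\pm\setminus\{j\}}\frac{s_j-s_l^\sharp}{s_j-s_l}.
\]
The roots $s_j$ are uniformly separated and the shifts are summable. Hence $|\alpha_j|\le C|j|^{-2r-3}$, with $C$ independent of $I$ and $J_1$. Define the real function
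\[
\tilde k_I=\tilde k+\sum_{j\in I_\pm}\alpha_j\psi_j.
\]

Since $\tilde k>0$ on $[0,A)$, the ratio $\tilde k(a)/(A-a)^{r-1}$ is bounded above and below by positive constants. Together with $|e^{As_j}|\le C|j|^r$, this gives $|\psi_j(a)|\le C|j|^r(A-a)\tilde k(a)$. The identity $\psi_j'=-\tilde k-s_j\psi_j$ then gives $\|\psi_j\|_{C^{r+1}}\le C|j|^{2r+1}$. Summing over $j$, we obtain
\[
\|\tilde k_I-\tilde k\|_{C^{r+1}}\le C/J_1\qquad{\rm and}\qquad|\tilde k_I(a)-\tilde k(a)|\le C(A-a)\tilde k(a)/J_1.
\]
For large $J_1$, the function $\tilde k_I$ is therefore nonnegative, is within $\eta$ of $\tilde k$, and satisfies \eqref{regular} with the same $r$ and $c$.

Fubini's theorem gives $\int_0^A\psi_j(a)e^{sa}\rd a=(\hat k(s)-1)/(s-s_j)$. If $I$ is finite, then a partial fraction expansion yields
\[
1-\int_0^A\tilde k_I(a)e^{sa}\rd a=(1-\hat k(s))\Big(1+\sum_{j\in I_\pm}\frac{\alpha_j}{s-s_j}\Big)=(1-\hat k(s))\prod_{j\in I_\pm}\frac{s-s_j^\sharp}{s-s_j}.
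\]
The right side vanishes at the asserted roots. It also vanishes at $s=0$, so $\tilde k_I$ has integral $1$. If $I$ is infinite, then $\tilde k_{I\cap[1,n]}\to\tilde k_I$ uniformly by dominated convergence, and these properties pass to the limit. This proves the claim.

\end{document}
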